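# Learning Bayesian Nets that Condition Well

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian net is used by conditioning it on evidence, and that evidence may be far too rare to occur in the training sample. We determine, up to logarithmic terms, how many complete examples are needed to condition correctly when the structure is known and the tables are not. The answer is an *information ratio* $\chi$: the largest factor by which a case that matches the evidence carries more Fisher information than an ordinary case, maximized over nets near the true one. For every structure on $N$ variables and every evidence event, one simple learner uses $O(\chi\log N+\log^2N)$ examples to simulate a draw from the true conditional distribution of all the variables. It also answers each query with that evidence at the Cramér–Rao rate. No learner succeeds throughout the neighborhood with $o(\chi)$ examples, and for some nets simulation requires $\Omega(\chi\log N)$. The constants depend only on the size of the neighborhood and on the probability of the rarest table cell. The learner repeatedly adds one imagined case, consistent with the evidence, to fresh frequency counts.

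## 1 INTRODUCTION

Suppose we know the correct structure of a Bayesian net (BN), have a small sample of complete examples, and must answer queries $p(A\mid E)$. There are two obvious methods. The *direct* method uses the examples that match the evidence $E$. The other fills the conditional-probability tables (CP-tables) with observed frequency estimates (OFE) and conditions the resulting net. Greiner, Grove and Schuurmans [GGS97] showed that each method can be exponentially worse than the other. They left open what a learner should do, and how it should use its knowledge of the queries.

For a concrete case, take a hidden Markov model of length $N$, with separate tables at every time step, trained on complete trajectories. We are handed an arbitrary observation sequence and want a draw from the true posterior over hidden paths. The direct method waits exponentially long for that sequence. Learning the whole distribution takes on the order of $N$ examples. We will see that $O(\log^2N)$ examples suffice. In a naive Bayes net of the same size, by contrast, some evidence forces every learner to use $\Omega(N)$ examples.

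This paper identifies the quantity that separates such cases, for every structure and every evidence event. The quantity has a simple meaning. If two nearby nets disagree about a query with evidence $E$, then any learner needs enough examples to tell those two nets apart. We show that, once every table cell has been seen polylogarithmically often, *such pairs are essentially the only obstacle*. The number of parameters enters only through its logarithm, and the probability of the evidence does not appear in the bound. OFE does not have this property, but a small evidence-dependent modification of it does.

Section 2 gives the definitions. Section 3 presents the learner, its guarantee and two lower bounds. Section 4 applies the results to distributions of queries and works through examples.

**Related Results:** Sample bounds for fixed-structure nets, such as [Das97], concern the entire joint distribution and grow at least linearly with the number of parameters. Van Allen et al. [VSGH08] give the asymptotic variance of a response, with the net fixed and the sample growing. General bias-reduction bounds for smooth functionals [KL23] require more examples than the dimension, whereas our sample can be exponentially smaller. Donoho and Liu [DL91] showed that two-point lower bounds give the correct rate for linear functionals of convex families. Our functionals are nonlinear and our families are not convex. Bernoulli factories [DHKN17, NPS21, MLNW22] turn coins of unknown bias into exact samples from related distributions. We know of no earlier characterization of the number of samples needed to condition on a general event.

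The Markov transition we use, which merges the current state with a random pool and resamples, is not new. It appears in embedded hidden Markov models [Nea03], particle Gibbs [ADH10] and domain sparsification [AD20, ALV22]. In particular, Anari, Liu and Vuong [ALV22] showed, for strongly Rayleigh distributions, that it works with pools too small to estimate the normalizing constant. These works speed up computation for a specified target distribution. Our analysis of the transition follows the localization method of Chen and Eldan [CE22], including their passage from covariance bounds to entropy bounds. Our $\chi$ is a Fisher-normalized form of spectral independence [ALO20]. What is new is that this transition, driven by training data from an unknown net, is a nearly optimal *learner*, so that spectral independence determines a sample complexity from both sides.

## 2 FRAMEWORK

Fix a directed acyclic graph on $N$ variables with finite domains. A *row* $r$ is a variable together with an assignment to its parents. A *cell* $c\in r$ is that row together with a value of the variable. Let $K$ be the number of cells. A complete assignment $z$ *uses* one row and one cell of each variable, and we write $c\in z$ for the cells it uses.

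A net is a vector $\theta=(\theta_c)$ that gives a distribution $\theta_r$ on each row. It defines $p_\theta(z)=\prod_{c\in z}\theta_c$. We write $p_\theta(r)$ and $p_\theta(c)=p_\theta(r)\theta_c$ for the probabilities that $r$ and $c$ are used. The learner receives $m$ independent complete examples from $p=p_{\theta^*}$, where the unknown net $\theta^*$ has positive entries.

A query is a pair of events $(A,E)$ with $E\neq\emptyset$, and its answer is $p(A\mid E)$. This includes the queries of [GGS97], in which both events are conjunctions of literals.

Call a vector $h=(h_c)$ *centered at* $\theta$ if $\sum_{c\in r}\theta_ch_c=0$ for each row. Such a vector describes a direction in which to perturb the tables, and $s_h(z)=\sum_{c\in z}h_c$ is the derivative of the log-likelihood in that direction. Taken in topological order, the terms of $s_h$ are martingale differences, so

$$\mathrm{Var}_\theta(s_h)=\sum_c p_\theta(c)\,h_c^2. \tag{1}$$

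This is the Fisher information in one ordinary example. The Fisher information in one draw from $p_\theta(\cdot\mid E)$ is $\mathrm{Var}_\theta(s_h\mid E)$. Maximizing over nonzero centered $h$, define

$$\chi(\theta,E)=\max_h\frac{\mathrm{Var}_\theta(s_h\mid E)}{\mathrm{Var}_\theta(s_h)},\qquad V(\theta,A,E)=\max_h\frac{\mathrm{Cov}_\theta(1_A,s_h\mid E)^2}{\mathrm{Var}_\theta(s_h)}.$$

We call $\chi$ the *information ratio*. The quantity $V/m$ is the Cramér–Rao bound for the query, and $V\le\chi/4$ by Cauchy–Schwarz.

No lower bound can hold at a single net, since a learner might have that net built in. We therefore use the neighborhoods

$$\mathcal N_\rho=\{\theta:\ e^{-\rho}\le\theta_c/\theta^*_c\le e^{\rho}\ \text{ for all } c\}.$$

Fix any $0<\rho\le1$. Let $\chi_\rho(E)$ and $V_\rho(A,E)$ be the maxima of $\chi$ and $V$ over $\mathcal N_\rho$, and put

$$\lambda=\min_{\theta\in\mathcal N_\rho,\,c}p_\theta(c),\qquad \kappa=\max_{\theta\in\mathcal N_\rho,\,c}\frac{p_\theta(c)}{p(c)}\le\frac1\lambda .$$

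Call a family of nets *bounded* if its in-degrees are at most a constant $\Delta$ and its entries are at least a constant $\gamma>0$. For such nets $K=O(N)$ and $\lambda\ge(\gamma/e)^{\Delta+1}$, so $\lambda$ and $\kappa$ can be treated as constants. The treewidth is unrestricted. Our theorems do not assume boundedness, but they are easiest to read in that case.

We write TV for total variation distance and KL for Kullback–Leibler divergence. The letter $C$ denotes universal constants that may change between occurrences.

## 3 LEARNING TO CONDITION

The learner, which we call OFE+1, takes the structure, the examples, the evidence $E$ and a tolerance $\epsilon\in(0,1)$. It returns a net $B$ with the given structure and a complete assignment $Z$. It is not told $\rho$, $\lambda$ or $\chi$. Let $L=\lceil\log_2(8K/\epsilon)\rceil$.

**Theorem 1** *For every structure, every $\theta^*$ and every $E$, if*

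$$m\ \ge\ C\,L\left(\kappa\,\chi_\rho(E)+\frac{L}{\rho^2\lambda}\right), \tag{2}$$

*then the output of OFE+1 satisfies:*

*(a) The law of $Z$ is within $\epsilon$ of $p(\cdot\mid E)$ in total variation.*

*(b) For every event $A$,*

$$\mathbb E\big[(B(A\mid E)-p(A\mid E))^2\big]\le \frac{C\kappa\,V_\rho(A,E)}{m}+\epsilon .$$

Both statements include the randomness of the training sample. Thus (a) says that $m$ ordinary examples can be exchanged for one example that matches the evidence, however rare that evidence is. The next result shows that this exchange rate is nearly the best possible.

**Theorem 2** *Let $C_0=40000$, and suppose $\chi_\rho(E)\ge C_0/(\rho^2\lambda)$. There are two nets $\theta^+,\theta^-\in\mathcal N_{2\rho}$ and an event $A$ such that every $[0,1]$-valued estimator of the query $(A,E)$ based on $m\le\chi_\rho(E)/C_0$ examples has absolute bias at least $1/3$ at one of the two nets.*

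Applied to the estimator $1_A(Z)$, this also bounds every simulator. A bias of $1/3$ forces a mean squared error above $1/10$, so the two theorems give the following comparison.

**Corollary 3** *Suppose that for each event $A$, some estimator based on $m^*$ examples answers $(A,E)$ with mean squared error at most $1/10$ at every net in $\mathcal N_{2\rho}$. The estimator may be tailored to $A$, $E$ and this neighborhood. Then the conclusions of Theorem 1 hold whenever*

$$m\ge CL\left(\kappa m^*+\frac{\kappa+L}{\rho^2\lambda}\right).$$

Since $\rho$ is not an input, these statements hold for all radii at once, including radii that shrink as $m$ grows. Finally, the logarithm that multiplies $\chi$ cannot be removed from Theorem 1(a).

**Theorem 4** *For every $d\ge7$ and every sufficiently large $n$, there is a net of $N=nd$ independent fair bits, and an event $E$, with the following properties. The information ratio is $O(d)$ throughout $\mathcal N_2$. Every procedure whose output is within $1/2$ of $p_\theta(\cdot\mid E)$ in total variation for all $\theta\in\mathcal N_1$ needs $\Omega(d\log n)$ examples.*

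For $\log n\le d\le n$, this matches Theorem 1(a) up to a constant factor.

### 3.1 THE LEARNER

A *pattern* $\xi$ selects one cell from every row. (Patterns are the response functions of [BP94].) Reading the variables in topological order, a pattern determines a complete assignment $z(\xi)$. Let $\Omega$ be the set of patterns with $z(\xi)\in E$. For a nonnegative vector $y=(y_c)$, define

$$\mu_y(\xi)\ \propto\ \prod_{c\in\xi}y_c\qquad(\xi\in\Omega),$$

whenever these weights are not all zero. Let $\theta(y)$ be $y$ with each row normalized to sum to 1. A pattern contains exactly one cell of each row, so $\mu_y=\mu_{\theta(y)}$.

If $\xi\sim\mu_\theta$, then $z(\xi)\sim p_\theta(\cdot\mid E)$. Given $z(\xi)$, the rows it does not use are filled independently from their distributions $\theta_r$. Hence drawing from $\mu_y$ takes one posterior draw from a known BN.

We write $\mu=\mu_{\theta^*}$. For a distribution $\nu$ on $\Omega$, we write $\nu(c)$ for the probability that $c\in\xi$, and $\nu(A)$ for the probability that $z(\xi)\in A$.

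**Algorithm OFE+1.** Let $t=\lfloor m/(32L)\rfloor$.

1. From the first $\lfloor m/2\rfloor$ examples, compute the OFE net $\hat\theta$ and the fraction $w_r$ of examples that use each row $r$. Draw $\xi\sim\mu_{\hat\theta}$.
2. For each row, form a queue of the cells that the remaining examples use in that row. A *fresh cell* is obtained by choosing row $r$ with probability $w_r/N$ and removing the first cell of its queue.
3. Perform $L+1$ rounds, with $n=Nt$ in the first $L$ rounds and $n=NtL$ in the last. In each round, count $n$ fresh cells, and add 1 to the count of each cell of $\xi$. Call the resulting vector $y$, and replace $\xi$ by a draw from $\mu_y$.
4. Return $B=\theta(y)$ and $Z=z(\xi)$ from the last round.

If a step is undefined, for example because a queue is empty, return anything. The algorithm runs in polynomial time apart from $L+2$ posterior draws from nets with the given structure. It is therefore efficient whenever such draws are, in particular for bounded treewidth and conjunctive evidence.

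### 3.2 ONE ROUND

In this subsection, fix weights with $p(r)/2\le w_r\le2p(r)$ and $\sum_rw_r=N$. For $c\in r$ put $q_c=w_r\theta^*_c/N$. Let $\xi$ have an arbitrary law $\nu$ on $\Omega$, and let $c_1,c_2,\dots$ be independent draws from $q$, independent of $\xi$. Define the count vectors

$$Y_j=\mathbf 1_\xi+\mathbf 1_{c_1}+\dots+\mathbf 1_{c_j}.$$

The value of $Y_j$ determines $j$. Let $\nu_y$ be the conditional law of $\xi$ given $Y_j=y$. The first lemma shows that the unknown tables cancel from this conditional law when $\nu=\mu$.

**Lemma 5** *If $\nu=\mu$, then $\nu_y=\mu_y$. For any $\nu$, given $Y_j=y$ and $Y_{j+1},Y_{j+2},\dots$, the pattern $\xi$ has law $\nu_y$, and $c_j=c$ with probability $(y_c-\nu_y(c))/j$.*

*Proof.* The multinomial formula gives

$$\Pr(Y_j=y\mid\xi)=\Big(j!\prod_c\frac{q_c^{y_c}}{y_c!}\Big)\prod_{c\in\xi}\frac{y_c}{q_c}.$$

As a function of $\xi\in\Omega$, the product $\prod_{c\in\xi}q_c$ is proportional to $\mu(\xi)$. Bayes' rule gives the first claim.

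The later counts reveal only $c_{j+1},c_{j+2},\dots$, which are independent of $(\xi,c_1,\dots,c_j)$. Given $\xi$ and $Y_j=y$, exchangeability shows that $c_j$ has law $(y-\mathbf 1_\xi)/j$. Average this over $\xi\sim\nu_y$. ∎

So a round leaves $\mu$ invariant. To show that it also moves other distributions quickly towards $\mu$, we need two consequences of the definitions of $\chi$ and $V$. Put

$$\Lambda=\kappa\chi_\rho(E)+\frac4{\rho\lambda}.$$

**Lemma 6** *Let $\theta\in\mathcal N_{\rho/2}$. For every distribution $\nu$ on $\Omega$ and every event $A$,*

$$\sum_c\frac{(\nu(c)-\mu_\theta(c))^2}{p(c)}\le2\Lambda\,\mathrm{KL}(\nu\,\|\,\mu_\theta), \tag{3}$$

$$\sum_c\frac{\mathrm{Cov}_{\mu_\theta}(1_A,1_{c\in\xi})^2}{p(c)}\le\kappa V_\rho(A,E). \tag{4}$$

*Proof.* For a vector $h$, put $H(\xi)=\sum_{c\in\xi}h_c$ and $\|h\|^2=\sum_cp(c)h_c^2$. Let $\theta'\in\mathcal N_\rho$, and first suppose $h$ is centered at $\theta'$. Under $\mu_{\theta'}$ we have

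$$H=s_h(z)+U,\qquad \mathbb E[U\mid z]=0,\qquad \mathrm{Var}(U\mid z)\le\sum_c\theta'_ch_c^2, \tag{5}$$

where $z=z(\xi)$ and $U$ is the contribution of the unused rows. By (1),

$$\mathrm{Var}_{\mu_{\theta'}}(H)\le\chi_\rho(E)\sum_cp_{\theta'}(c)h_c^2+\sum_c\theta'_ch_c^2\le\Lambda\|h\|^2. \tag{6}$$

Centering an arbitrary $h$ changes $H$ by a constant and does not increase $\sum_{c\in r}\theta'_ch_c^2$ in any row. Hence (6) holds for every $h$.

Now let $\delta_c=\nu(c)-\mu_\theta(c)$ and $h_c=\delta_c/(\Lambda p(c))$, so that $|h_c|\le\rho/4$. For $0\le u\le1$, the distribution proportional to $e^{uH}\mu_\theta$ is $\mu_{\theta'}$, where $\theta'$ is the row normalization of $(\theta_ce^{uh_c})$. Its entries are within a factor $e^{\rho/2}$ of those of $\theta$, so $\theta'\in\mathcal N_\rho$.

By (6), the function $u\mapsto\ln\mathbb E_{\mu_\theta}e^{uH}$ therefore has second derivative at most $\Lambda\|h\|^2$ on $[0,1]$. The variational inequality for KL gives

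$$\mathrm{KL}(\nu\|\mu_\theta)\ge\mathbb E_\nu H-\ln\mathbb E_{\mu_\theta}e^H\ge\sum_ch_c\delta_c-\frac\Lambda2\|h\|^2=\frac1{2\Lambda}\sum_c\frac{\delta_c^2}{p(c)}.$$

This proves (3).

For (4), let $g_c=\mathrm{Cov}_{\mu_\theta}(1_A,1_{c\in\xi})$ and $S=\sum_cg_c^2/p_\theta(c)$. The $g_c$ sum to zero in each row, so $h_c=g_c/p_\theta(c)$ is centered at $\theta$. By (1) and (5), both $\mathrm{Var}_\theta(s_h)$ and $\mathrm{Cov}_\theta(1_A,s_h\mid E)$ equal $S$. Thus $S\le V_\rho(A,E)$, and (4) follows from $p_\theta(c)\le\kappa p(c)$. ∎

We analyze a round by starting from a very large pool of cells, which hides $\xi$, and deleting the cells one at a time. The extra cells exist only in the analysis.

Call $Y_j=y$ *good* if

$$1+e^{-\rho/4}jq_c\ \le\ y_c\ \le\ e^{\rho/4}jq_c\qquad\text{for all }c.$$

Since $q_c\ge p(c)/(2N)$, a good vector satisfies

$$\theta(y)\in\mathcal N_{\rho/2},\qquad y_c-\mu_y(c)\ge\frac{j\,p(c)}{3N}. \tag{7}$$

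For $J>n$, let $\tau$ be the largest $j\in\{n+1,\dots,J\}$ for which $Y_j$ is not good, and let $\tau=n$ if there is none. A *stopped round* uses $Y_\tau$ in place of $Y_n$.

**Lemma 7** *For every $\alpha>0$, there is a $J$, not depending on $\nu$ or $A$, such that:*

*(a) If $\xi\sim\nu$, then the law $\nu'$ of a draw from $\mu_{Y_\tau}$ satisfies*

$$\mathrm{KL}(\nu'\|\mu)\le\frac{6N\Lambda}{n}\,\mathrm{KL}(\nu\|\mu)+\alpha.$$

*(b) If $\xi\sim\mu$, then*

$$\mathbb E\big[(\mu_{Y_\tau}(A)-p(A\mid E))^2\big]\le\frac{3N\kappa V_\rho(A,E)}{n}+\alpha.$$

*Proof.* Let $R_J=\max_{\zeta\in\Omega}|\mu_{Y_J}(\zeta)/\mu(\zeta)-1|$. By the law of large numbers $\theta(Y_J)\to\theta^*$, so $R_J\to0$ almost surely. As $\Omega$ is finite, $R_J$ is uniformly bounded. Choose $J$ with $\mathbb E_\mu R_J^2\le\alpha$.

(a) We compare the laws of the stopped path $(Y_J,Y_{J-1},\dots,Y_\tau)$ under $\xi\sim\nu$ and under $\xi\sim\mu$. By Lemma 5, the likelihood ratio of $Y_J$ is $\sum_\zeta\nu(\zeta)\mu_{Y_J}(\zeta)/\mu(\zeta)$, which is within $R_J$ of 1. KL is at most the chi-square divergence, so $Y_J$ contributes at most $\alpha$ to the divergence between the paths.

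Suppose the path has reached $Y_j=y$ and continues, so that $y$ is good. By Lemma 5, the same chi-square bound, (7) and (3), the divergence between the two laws of the next deleted cell is at most

$$\sum_c\frac{(\nu_y(c)-\mu_y(c))^2}{j\,(y_c-\mu_y(c))}\le\frac{6N\Lambda}{j^2}\,\mathrm{KL}(\nu_y\|\mu_y).$$

The chain rule applied to $(\xi,Y_j)$ gives $\mathbb E_\nu\mathrm{KL}(\nu_{Y_j}\|\mu_{Y_j})\le\mathrm{KL}(\nu\|\mu)$. Now apply the chain rule along the path and use $\sum_{j>n}j^{-2}\le1/n$. The divergence between the two path laws is at most $\alpha+(6N\Lambda/n)\mathrm{KL}(\nu\|\mu)$.

When $\xi\sim\mu$, the distribution $\mu_{Y_\tau}$ is the conditional law of $\xi$ given the stopped path, so a draw from it has law $\mu$. The data-processing inequality completes (a).

(b) By Lemma 5, $\mu_{Y_j}(A)$ is a martingale as $j$ decreases, with mean $p(A\mid E)$. Its variance at $j=J$ is at most $\alpha$.

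Deleting $c$ from $y$ multiplies the weight of a pattern $\zeta$ by $1-1_{c\in\zeta}/y_c$. Therefore

$$\mu_{y-\mathbf 1_c}(A)-\mu_y(A)=-\frac{\mathrm{Cov}_{\mu_y}(1_A,1_{c\in\xi})}{y_c-\mu_y(c)}.$$

By Lemma 5, (7) and (4), the conditional variance of a step from a good $Y_j=y$ is

$$\sum_c\frac{\mathrm{Cov}_{\mu_y}(1_A,1_{c\in\xi})^2}{j\,(y_c-\mu_y(c))}\le\frac{3N\kappa V_\rho(A,E)}{j^2}.$$

Sum this over the steps of the stopped martingale. ∎

### 3.3 THE UPPER BOUND

*Proof of Theorem 1.* With the constant in (2) large enough, we have $tL\ge m/64$ and $t\ge24\Lambda$, and $t\rho^2\lambda/L$ exceeds any prescribed constant. We exclude three events, each of probability at most $\epsilon/8$.

*The first half of the sample.* By Chernoff bounds, except with probability $\epsilon/8$, every cell frequency in Step 1 is within a factor 2 of $p(c)$. Condition on such a first half. The weights $w_r$ are then as in Subsection 3.2, and $\hat\theta_c/\theta^*_c\in[1/4,4]$. Thus $\mu_{\hat\theta}\le16^K\mu$ pointwise, and $\mathrm{KL}(\mu_{\hat\theta}\|\mu)\le3K$.

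*The queues.* We may generate the remaining examples as follows. Give each row $r$ an infinite sequence of independent draws from $\theta^*_r$. Let each example, in topological order, read the next unread entry of each row it uses. The queues are prefixes of these sequences. If the algorithm were given the infinite sequences, its fresh cells would be independent draws from $q$.

That version of the algorithm agrees with the real one unless a queue runs out. The length of queue $r$ is binomial with mean at least $mp(r)/2$. The number of requests to it is binomial with mean $2tLw_r\le mp(r)/8$. Comparing both with $mp(r)/4$, some queue runs out with probability at most $2Ke^{-m\lambda/24}\le\epsilon/8$. From now on we analyze the version with infinite sequences.

*The counts.* In a given round, extend the $n$ fresh cells by further independent draws from $q$. Let $S_j$ count the occurrences of $c$ among the first $j$. Since $S_j/j$ is a reverse martingale, Doob's inequality extends the Chernoff bound to all $j\ge n$:

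$$\Pr\big(\exists j\ge n:\ |S_j-jq_c|>\rho jq_c/8\big)\le2e^{-\rho^2nq_c/192}.$$

Here $nq_c\ge t\lambda/2\ge16/\rho$, and $Y_j(c)\in\{S_j,S_j+1\}$. Outside these events, both $Y_j(c)$ and $Y_j(c)-1$ lie within $(1\pm3\rho/16)jq_c$, so every $Y_j$ with $j\ge n$ is good. Hence replacing all the rounds by stopped rounds changes the output with probability at most $2K(L+1)e^{-\rho^2t\lambda/384}\le\epsilon/8$.

It remains to analyze the stopped rounds. Since $6N\Lambda/n\le1/4$, Lemma 7(a) shows that after $k$ rounds the law of $\xi$ has divergence at most $3K4^{-k}+2\alpha$ from $\mu$. For small $\alpha$, Pinsker's inequality puts this law within $\epsilon/4$ of $\mu$ for $k=L$ and $k=L+1$. This proves (a).

For (b), the squared error is at most 1, so we may replace the input of the last round by an exact draw from $\mu$ at a cost of $\epsilon/4$. Lemma 7(b), with $n=NtL$, then bounds the total mean squared error by

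$$\frac{3\kappa V_\rho(A,E)}{tL}+\alpha+\frac\epsilon4+\frac{3\epsilon}8\ \le\ \frac{192\,\kappa V_\rho(A,E)}m+\epsilon.\qquad∎$$

### 3.4 THE LOWER BOUNDS

The information ratio is an infinitesimal quantity, and a large variance might come from a rare outcome. The next proof shows that it nevertheless forces a large change in the posterior.

*Proof of Theorem 2.* Write $\chi=\chi_\rho(E)$. Choose $\theta\in\mathcal N_\rho$ and a centered $h$ with $\mathrm{Var}_\theta(s_h)=1$ and $\mathrm{Var}_\theta(s_h\mid E)=\chi$. By (1), $\sum_ch_c^2\le1/\lambda$. Put $a=\sqrt{200/\chi}$, so that $|ah_c|\le\rho/2$. Let $\theta^\pm$ be the row normalizations of $(\theta_ce^{\pm ah_c})$. Both lie in $\mathcal N_{2\rho}$.

Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathrm{KL}(\theta_r\|\theta_r^\pm)=\ln\sum_{c\in r}\theta_ce^{\pm ah_c}\le a^2\sum_{c\in r}\theta_ch_c^2. \tag{8}$$

*The samples are close.* Weighting (8) by $p_\theta(r)$ and summing gives $\mathrm{KL}(p_\theta\|p_{\theta^\pm})\le a^2$. By Pinsker's inequality and the triangle inequality, the laws of $m$ examples under $\theta^+$ and $\theta^-$ are at distance at most $\sqrt{2ma^2}\le0.1$.

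*The posteriors are far apart.* Let $H(\xi)=\sum_{c\in\xi}h_c$ and $M(u)=\mathbb E_{\mu_\theta}e^{u(H-\mathbb EH)}$. By (5), $\mathrm{Var}_{\mu_\theta}H\ge\chi$. Since $M\ge1$,

$$M(a)M(-a)\ge\frac{M(a)+M(-a)}2\ge1+\frac{a^2\chi}2=101.$$

The distributions $\mu_{\theta^\pm}$ are proportional to $e^{\pm aH}\mu_\theta$, so

$$1-\mathrm{TV}(\mu_{\theta^+},\mu_{\theta^-})\le\sum_\xi\sqrt{\mu_{\theta^+}(\xi)\mu_{\theta^-}(\xi)}=\frac1{\sqrt{M(a)M(-a)}}<0.1.$$

We must check that this difference is visible in $z(\xi)$. Given $z(\xi)$, the unused rows have product laws. Summing (8) over these rows gives at most $a^2/\lambda$. As above, their conditional laws under $\theta^+$ and $\theta^-$ are therefore at distance at most $\sqrt{2a^2/\lambda}\le0.1$. It follows that

$$\mathrm{TV}\big(p_{\theta^+}(\cdot\mid E),\,p_{\theta^-}(\cdot\mid E)\big)\ge0.8.$$

Let $A$ be the event on which the first posterior exceeds the second. The two answers to $(A,E)$ differ by at least $0.8$, while the two expectations of any estimator differ by at most $0.1$. One of the two biases is at least $0.35$. ∎

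Within $E$, this event $A$ is a linear threshold function of the cell indicators. It need not be a conjunction.

*Proof of Theorem 4.* Split the bits into $n$ blocks of size $d$, and let $E$ say that the bits within each block are equal. The blocks remain independent given $E$. Let $\eta_i$ be the difference between the two entries of $h$ for bit $i$. A block contributes at most $(\sum_i\eta_i)^2/4\le d\sum_i\eta_i^2/4$ to $\mathrm{Var}_\theta(s_h\mid E)$. On $\mathcal N_2$ it contributes at least $\sum_i\eta_i^2/C$ to $\mathrm{Var}_\theta(s_h)$. So $\chi=O(d)$ there.

Let $\sigma(x)=e^x/(1+e^x)$. Draw $x_1,\dots,x_n$ independently and uniformly from $I=[-2\pi,2\pi]$, and give each bit of block $k$ the probability $\sigma(x_k/d)$ of being 1. This net is in $\mathcal N_1$. Given $E$, block $k$ is all ones with probability $\sigma(x_k)$.

*One block.* The data $D$ for a block consist of $md$ independent bits. For any $[0,1]$-valued function $\phi$ of $D$, let $f_\phi(x)=\mathbb E[\phi(D)\mid x]$. We claim that

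$$\mathbb E_x|f_\phi(x)-\sigma(x)|\ \ge\ \beta:=e^{-C(1+m/d)}. \tag{9}$$

The function $f_\phi$ is a polynomial in $\sigma(x/d)$, so it extends analytically to the disc $|x|\le2\pi$. For complex $v$ with $|v|\le1$ we have $|1+e^v|\ge(1+e^{\mathrm{Re}\,v})\cos(\mathrm{Im}\,v/2)$. On the disc, therefore,

$$|f_\phi(x)|\le\big(|\sigma(x/d)|+|1-\sigma(x/d)|\big)^{md}\le\cos(\pi/d)^{-md}\le e^{\pi^2m/d}.$$

Put $F(x)=(1+e^x)f_\phi(x)-e^x$. Then $F(i\pi)=1$. Also $|F|\le Ce^{\pi^2m/d}$ on the disc, and $|F|\le C|f_\phi-\sigma|$ on $I$.

Consider harmonic measure on the boundary of the upper half-disc, seen from $i\pi$. It gives $I$ a fixed mass $\omega\in(0,1)$. Its density on $I$ is bounded, being at most the Poisson kernel of the upper half-plane. Subharmonicity of $\ln|F|$ and Jensen's inequality give

$$0=\ln|F(i\pi)|\le\omega\ln\big(C\,\mathbb E_x|f_\phi-\sigma|\big)+(1-\omega)\ln\big(Ce^{\pi^2m/d}\big),$$

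which is (9).

The functions $f_\phi-\sigma$ form a convex set. By (9) and the separation theorem in $L^1(I)$, there is a function $u:I\to[-1,1]$ with $\mathbb E_x[u(x)(f_\phi(x)-\sigma(x))]\ge\beta$ for every $\phi$. Define

$$\psi(x,b)=u(x)(b-\sigma(x)),\qquad g(D)=\min_{b\in\{0,1\}}\mathbb E[\psi(x,b)\mid D].$$

Both lie in $[-1,1]$. Taking $\phi(D)$ to be the minimizing $b$ shows that $\mathbb Eg(D)\ge\beta$.

*All blocks.* Let $b_k$ be the first bit of block $k$ in the output, and let $\Psi=\sum_k\psi(x_k,b_k)$. For an exact posterior draw, the terms are independent and have mean zero. Hence $\Pr(\Psi\ge\beta n/2)\le4/(\beta^2n)$.

For an output computed from the data, condition on the data and the output. The $x_k$ are then independent, each with its conditional law given its own block's data $D_k$. So $\Psi$ has conditional mean at least $\sum_kg(D_k)$ and conditional variance at most $n$. That sum in turn has mean at least $\beta n$ and variance at most $n$. Two uses of Chebyshev's inequality give $\Pr(\Psi<\beta n/2)\le32/(\beta^2n)$.

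If the output is always within $1/2$ of the posterior, then $1-36/(\beta^2n)\le1/2$. Thus $\beta^2n\le72$, and $m=\Omega(d\log n)$ for large $n$. ∎

## 4 WHAT DOES KNOWING THE EVIDENCE BUY?

The score in [GGS97] is the squared error averaged over a distribution $sq$ of queries. To apply Theorem 1, run OFE+1 on the same sample for each evidence event that is posed.

**Corollary 8** *The resulting answers have expected score at most*

$$\frac{C\kappa}m\,\mathbb E_{(A,E)\sim sq}V_\rho(A,E)\ +\ \Pr_{(A,E)\sim sq}\big[E\text{ violates }(2)\big]\ +\ \epsilon .$$

*If $sq$ is known, one can choose from the data a single net with the given structure whose expected score is at most four times this bound, plus an arbitrarily small amount.*

*Proof.* Average Theorem 1(b) over $sq$. For the second claim, choose a net that nearly minimizes the $L^2(sq)$ distance to these answers. The true net is a candidate, so the triangle inequality applies. ∎

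We claim no efficient algorithm for the last step, which is the fitting problem shown to be NP-hard in [GGS97].

The information ratio is often easy to bound. The *family* of a variable consists of that variable and its parents.

**Observation 9** *Let $\theta\in\mathcal N_\rho$. Let $\Gamma_{ij}$ be the largest correlation, under $p_\theta(\cdot\mid E)$, between a function of family $i$ and a function of family $j$ (zero if either family is constant). Then*

$$\chi(\theta,E)\le\frac1\lambda\min\Big\{\,2+2\ln\frac2{p_\theta(E)},\ \ \max_i\sum_j\Gamma_{ij}\Big\}.$$

*Proof.* Normalize so that $\mathrm{Var}_\theta(s_h)=1$. Let $b_i$ be the largest $|h_c|$ among the cells of variable $i$, so that $\sum_ib_i^2\le1/\lambda$. Azuma's inequality gives $\Pr(s_h^2>x\mid E)\le\min\{1,2e^{-\lambda x/2}/p_\theta(E)\}$, and integrating gives the first bound. The second follows from $\mathrm{Var}_\theta(s_h\mid E)\le\sum_{i,j}\Gamma_{ij}b_ib_j$. ∎

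In any bounded net, evidence on $k$ variables therefore has $\chi_\rho=O(k)$. If correlations in the posterior are summable throughout the neighborhood, then $\chi_\rho=O(1)$, however much evidence there is.

The hidden Markov model of the introduction is of the second kind, provided it is bounded. Given any observations, the hidden path is a Markov chain whose transition probabilities are bounded below, so its correlations decay geometrically. Hence $O(\log^2N)$ examples suffice. In a bounded naive Bayes net, on the other hand, suppose all attributes are observed and two classes both have posterior probability bounded away from 0. Raising the likelihood of every observed value under one class gives $\chi=\Omega(N)$.

The next example shows that neither of the two standard methods satisfies Theorem 1.

**Example 4.1** Take $n$ pairs of independent fair bits, and let $E$ say that no pair is $00$. The pairs are independent given $E$, so $\chi_1(E)=O(1)$ and OFE+1 needs $O(\log^2n)$ examples. The direct method needs about $(4/3)^n$.

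If the bits of a pair have probabilities $a$ and $b$ of being 1, the pair is $11$ with posterior probability $T(a,b)=ab/(a+b-ab)$. We set $T(0,0)=0$ by continuity. This function is concave in each argument, and $\partial_b^2T(1/2,b)\le-1/4$. The frequency estimates are independent and have variance $1/(4m)$, so

$$\mathbb E\,T(\hat a,\hat b)\le\mathbb E\,T(1/2,\hat b)\le\frac13-\frac1{32m}.$$

Let $A$ say that at least $n/3$ pairs are $11$. The true answer tends to $1/2$. By Hoeffding's inequality, the expected answer of OFE is at most $\exp(-2n/(32m)^2)$. Thus OFE fails whenever $m=o(\sqrt n)$. ∎

Our upper bound is weak when some rows are exponentially rare, as in the reverse naive Bayes example of [GGS97]. Some dependence on $\lambda$ is unavoidable for every learner.

**Example 4.2** Take a root $U$ with $4^d$ values and binary roots $W_1,\dots,W_d$. Give each pair $(U,W_i)$ its own $\lceil C\log d\rceil$ binary children. Let $\theta^*$ be uniform, and let $E$ say that every $W_i=1$. Conditioning on $E$ only fixes roots, and on $\mathcal N_1$ it multiplies the probability of each other cell by at most $2e$. So $\chi_1(E)\le2e$ by (1).

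Fix a sign $b$. Independently for each value $u$ of $U$, choose signs $\zeta_1(u),\dots,\zeta_d(u)$ uniformly subject to having product $b$. Let each child of $(U,W_i)$ equal 1 with probability $1/2+W_i\zeta_i(U)/4$. This net lies in $\mathcal N_1$. Given $E$, majority votes among the children recover $b$ with probability $0.99$. So one fixed query has answer at least $0.99$ or at most $0.01$, according to $b$.

However, any $d-1$ of the signs for a given $u$ are independent and uniform. The sample therefore carries no information about $b$ unless a value of $U$ repeats or an example satisfies $E$. Every learner needs $\Omega(2^d)=\Omega(\lambda^{-1/2})$ examples. ∎

## 5 CONCLUSIONS

**Remaining Challenges:** Our characterization concerns the hardest query with a given evidence event. A particular conjunctive consequent may be easier, and we do not determine its cost below the threshold (2). Theorem 4 shows that the logarithmic factor is needed for simulation, but we do not know whether it is needed for estimation. We have not determined the best dependence on $\lambda$ and $\kappa$, nor whether the additive $L^2$ can be reduced. Example 4.2 shows that nets with very rare rows require a quantity other than $\chi$.

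**Contributions:** For a correct structure whose table cells have all been observed often enough, we have answered the question of what to do with a small sample. The learner should keep the structure, and should let the evidence enter training as one imagined case that is repeatedly redrawn. The number of examples this requires is governed by the information ratio, and no learner can do substantially better throughout a neighborhood of the true net. Table 1 summarizes the results.

| Method | In general | In Example 4.1 |
|---|---|---|
| Direct | about $1/p(E)$ | $2^{\Omega(N)}$ |
| OFE | not controlled by $\chi$ and $\log N$ polynomially | $\Omega(\sqrt N)$ |
| OFE+1 | $O(\chi\log N+\log^2N)$ [Th 1] | $O(\log^2N)$ |
| Any learner | $\Omega(\chi)$ [Th 2]; for some nets $\Omega(\chi\log N)$ [Th 4] | |

Table 1: Examples needed to simulate $p(\cdot\mid E)$ to constant accuracy in bounded nets, with $\rho$ fixed.
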